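\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ib}{\bar{\imath}}
\newcommand{\Cfb}{\mathcal{C}_{\mathrm{fb}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{When Feedback Helps an Infinite-Bandwidth Gaussian Interference Channel: A Criterion, and a Cubic Law for Weak Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
Without feedback, every user of a continuous-time white Gaussian interference channel attains its interference-free capacity and no more. Liu and Han asked whether feedback enlarges this region. We give a necessary and sufficient condition, for any number of users, any gains and any noise correlations, when each sender observes the output of its own receiver noiselessly (with an arbitrarily small delay if the noise covariance is singular). For independent noises, a user can gain if and only if it lies on a directed cycle of the interference graph, and all such users can gain at once at no cost to the others. For independent noises, unit direct gains and cross gains of order $\eps \to 0$, the increase in sum capacity is $O(\eps^3)$, and it is of exactly this order for generic gains. For two users we determine the leading coefficient within a factor of four. The cubic gain is attained by a bilinear code. For two users whose cross gains have the same sign, linear schemes with Gaussian inputs gain only $O(\eps^4)$.
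\end{abstract}

\section{Introduction} \label{intro}

A white Gaussian channel with power $P$, unit noise density and no bandwidth limit has capacity $P/2$ nats per second~\cite{sh48}, and feedback does not raise this number~\cite{kzz71}. Liu and Han~\cite{lh14} studied its multi-user versions, modelling the noises by Brownian motions. They proved that feedback leaves the capacity region of the multiple access channel (MAC) unchanged. For the interference channel (IC) with $m$ users, gain $a_{ij}$ from sender $j$ to receiver $i$, powers $P_i$ and no feedback, they obtained the region
\begin{equation} \label{box}
\mathcal{C}_0=\{R \in \mathbb{R}_+^m: R_i \leq C_i, \ i=1, \ldots, m\}, \qquad C_i=a_{ii}^2 P_i/2.
\end{equation}
They left open whether feedback enlarges it.

At finite bandwidth, feedback can help by removing interference. In (\ref{box}) interference already costs nothing, so a gain requires some user to do better than it would if it were alone. This is plausible when the cross links are strong, because another sender can decode the message and forward it. When they are weak, the other senders hear less than the intended receiver does, and they need their power for their own messages.

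We answer the question as follows. Let $\rho_{ij}$ be the correlation between the noises at receivers $i$ and $j$. The {\em interference graph} has an edge $j \to k$ whenever $j \neq k$ and $a_{kj} \neq 0$. Define
\begin{equation} \label{gainers}
\mathcal{G}=\{i: \mbox{some $j \neq i$ has a directed path to $i$ and } a_{ji} \neq \rho_{ij} a_{ii}\}.
\end{equation}
If each sender observes its own receiver, then user $i$ can exceed $C_i$ exactly when $i \in \mathcal{G}$. Three examples illustrate the criterion.

\begin{exmp}
With independent noises, $\mathcal{G}$ is the set of users that lie on a directed cycle. For two users, feedback therefore helps if and only if $a_{12} a_{21} \neq 0$, however small these gains are.
\end{exmp}

\begin{exmp}
Let $m=2$, $a_{21}=0$ and $a_{11} a_{12} \neq 0$. Sender $2$ never hears sender $1$. Nevertheless, feedback helps user $1$ whenever $\rho_{12} \neq 0$.
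\end{exmp}

\begin{exmp}
If all $a_{ij}$ and $\rho_{ij}$ equal $1$, the receivers coincide and the channel is a MAC. Here $\mathcal{G}$ is empty, in agreement with~\cite{lh14}.
\end{exmp}

We now describe the results together with the closest earlier work.

{\bf Whether feedback helps.} In discrete time, Kramer~\cite{kr02} constructed linear feedback codes for Gaussian interference networks. Suh and Tse~\cite{st11} found the two-user feedback capacity region within two bits per second per hertz, a gap that is unbounded at infinite bandwidth. Gastpar {\em et al.}~\cite{glsw14} showed that noise correlation can matter greatly at high power. In continuous time, a later paper of Liu and Han~\cite[Theorem 5.6]{lh19} sketches an argument that feedback helps the symmetric two-user IC when the cross links are stronger than the direct ones. The situation in which one user only assists another is related to the relay channel with receiver--transmitter feedback~\cite{bw09}.

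In Section~\ref{criterion} we prove the criterion (\ref{gainers}). We also show that, for independent noises and for generic correlated ones, all users in $\mathcal{G}$ can gain while nobody loses. The reason is that a user operating at capacity can pass a side signal to another receiver without spending power or rate on it. \hfill $\blacksquare$

{\bf How much feedback helps.} Let the noises be independent, the direct gains $1$ and the cross gains of order $\eps$. The cut-set bound allows the sum capacity to increase by order $\eps^2$. In Section~\ref{weak} we show that the increase is $O(\eps^3)$, and that this order is attained for generic gains. For two users, the upper and lower bounds on the leading coefficient differ by a factor of four. The converse uses the dependence balance idea of Hekstra and Willems~\cite{hw89}, which was applied to Gaussian ICs in~\cite{gk06, tu11}. The main new ingredient is the code. Each sender transmits the outer product of its receiver's estimation error and what it has overheard from the other sender, so that one signal serves both for its own message and for relaying. For the symmetric two-user channel, we also determine the increase within a universal constant factor at every interference strength. \hfill $\blacksquare$

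{\bf Linear schemes.} In Section~\ref{linear} we show that, for two users with independent noises and weak cross gains of the same sign, linear schemes with Gaussian inputs gain only $O(\eps^4)$, whatever their length. They therefore obtain a vanishing fraction of the benefit of feedback. \hfill $\blacksquare$

\section{The Channel and Three Lemmas} \label{model}

The continuous-time white Gaussian IC with feedback is
\begin{equation} \label{channel}
Y_i(t)=\sum_{j=1}^m a_{ij} \int_0^t X_j(s, M_j, Y_{j,0}^s) ds+B_i(t), \quad 0 \leq t \leq T, \quad i=1, \ldots, m.
\end{equation}
The messages $M_j$ are independent and uniform on $\{1, \ldots, \lceil e^{T R_j} \rceil\}$. The noise $B$ is a Brownian motion, independent of the messages, with covariance $\Sigma=(\rho_{ij})$ and $\rho_{ii}=1$. Each encoder $X_j$ is a measurable nonanticipative functional satisfying $\int_0^T X_j^2 ds \leq P_j T$ on every path, where $P_j>0$. Receiver $i$ estimates $M_i$ from $Y_{i,0}^T$.

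If $\Sigma$ is nonsingular, Girsanov's theorem shows that (\ref{channel}) has a weak solution, unique in law. If $\Sigma$ is singular, we require the feedback to have a positive delay, which may depend on the code and be arbitrarily small. The equation is then solved recursively. All the codes we construct have such a delay.

A rate tuple is {\bf achievable} if the probability that some receiver errs can be made to vanish as $T \to \infty$. The {\bf capacity region} $\Cfb$ is the closure of the set of achievable tuples. Logarithms are natural.

For processes on $[0,T]$, write $\langle U, V \rangle=\E \int_0^T U \cdot V dt$ and $\|V\|^2=\langle V, V \rangle$. Our converses rest on the following known result~\cite{du70, kzz71}, \cite[Chapters 7 and 16]{ls01}.

\begin{lem} \label{duncan}
Let $B$ be a standard vector Brownian motion for a filtration $(\mathcal{F}_t)$, let $V$ be progressively measurable with $\|V\|<\infty$, and let $Y(t)=\int_0^t V ds+B(t)$. For an $\mathcal{F}_0$-measurable $M$, put $V^M(t)=\E[V(t)|M, Y_0^t]$. The relative entropy of the law of $Y$ given $M$ with respect to Wiener measure, averaged over $M$, equals $\|V^M\|^2/2$. Consequently, for $\mathcal{F}_0$-measurable $M$ and $M'$,
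$$
2 I(M; Y|M')=\|V^{M,M'}\|^2-\|V^{M'}\|^2=\|V^{M,M'}-V^{M'}\|^2.
$$
This is at most $\|V-\phi\|^2$ for any process $\phi$ adapted to $(M', Y)$.
\end{lem}

Our codes are built from rectangular pulses separated by idle intervals. A pulse of length $\delta$ and height $x_j/\sqrt{\delta}$ has energy $x_j^2$ and realizes one use of the channel
$$
y_i=\sum_j a_{ij} x_j+z_i, \qquad z \sim N(0, \Sigma).
$$
A {\em slot scheme} consists of independent random vectors $\Theta_1, \ldots, \Theta_m$ and finitely many such uses, each symbol of sender $i$ being a function of $\Theta_i$ and the earlier outputs of receiver $i$. Let $E_i<\infty$ be the expected energy of sender $i$, and let $\mathbf{y}_i$ collect the outputs of receiver $i$. The {\em surplus} of user $i$ is
$$
D_i=I(\Theta_i; \mathbf{y}_i)-a_{ii}^2 E_i/2.
$$
Energies and surpluses add when independent schemes are run one after another.

\begin{lem} \label{coding}
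If a slot scheme has $E_i \leq P_i \tau$ for all $i$ and some $\tau>0$, then $(C_i+D_i/\tau)_{i=1}^m \in \Cfb$.
\end{lem}

\begin{proof}
For each $i$, append $L$ uses in which sender $i$ alone transmits independent $N(0, (P_i \tau-E_i)/L)$ symbols, and include these in $\Theta_i$. The energy becomes $P_i \tau$. As $L \to \infty$, the added information tends to $a_{ii}^2 (P_i \tau-E_i)/2$, so the total information $I_i$ tends to $C_i \tau+D_i$.

Fit the enlarged scheme into an interval of length $\tau'>\tau$ and repeat it $N$ times. Draw each codeword of user $i$ as $N$ independent copies of $\Theta_i$. Averaged over the codebooks, the repetitions are i.i.d., and the unsent codewords of user $i$ are independent of its output. Threshold decoding on the information density therefore succeeds at any rate below $I_i/\tau'$. To meet the power constraint, let a sender fall silent when it would exceed energy $P_i N \tau'$. By the law of large numbers, this happens with vanishing probability. Finally let $\tau' \downarrow \tau$ and $L \to \infty$.
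\end{proof}

We will bound information from below by the maximum entropy inequality: for $\Theta \sim N(0, I_n)$ and any estimator $f$,
\begin{equation} \label{mse}
I(\Theta; \mathbf{y}) \geq \frac{n}{2} \log \frac{n}{\E|\Theta-f(\mathbf{y})|^2}.
\end{equation}
The last lemma describes the Schalkwijk--Kailath scheme~\cite{sk66} as seen by another receiver.

\begin{lem} \label{sk}
Let $a_{jj}=1$, $h>0$, $\alpha=(1+h)^{-1/2}$ and $\beta=\alpha \sqrt{h}$. Starting from $S_0 \sim N(0,1)$, let sender $j$ alone transmit $\sqrt{h} S_t$ at step $t=0, 1, \ldots$ and set $S_{t+1}=S_t/\alpha-\beta y_{j,t}$. Then $S_t \sim N(0,1)$, receiver $j$ knows $S_0-\alpha^t S_t$ after $t$ steps, and for every $k$ and $s<t$,
\begin{equation} \label{overhear}
\E[S_t y_{k,s}]=(a_{kj}-\rho_{jk}) \sqrt{h}\, \alpha^{t-s}.
\end{equation}
\end{lem}

\begin{proof}
The update reads $\alpha^{t+1} S_{t+1}=\alpha^t S_t-\alpha^{t+1} \beta y_{j,t}$, which gives the second claim. Substituting for $y_{j,t}$ gives $S_{t+1}=\alpha S_t-\beta z_{j,t}$, with $\alpha^2+\beta^2=1$. Hence $S_t \sim N(0,1)$, $\E[S_t S_s]=\alpha^{t-s}$ and $\E[S_t z_{k,s}]=-\rho_{jk} \sqrt{h}\, \alpha^{t-s}$.
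\end{proof}

\section{When Feedback Helps} \label{criterion}

The following theorem identifies the users that can benefit from feedback. Recall the set $\mathcal{G}$ from (\ref{gainers}).

\begin{thm} \label{Theorem-criterion}
Consider the IC (\ref{channel}) with arbitrary $m$, real gains, noise covariance and positive powers.
\begin{itemize}
\item[(a)] If $i \notin \mathcal{G}$, every point of $\Cfb$ has $R_i \leq C_i$.
\item[(b)] If $i \in \mathcal{G}$, some point of $\Cfb$ has $R_i>C_i$.
\item[(c)] Suppose that $a_{kj} \neq \rho_{jk} a_{jj}$ for every edge $j \to k$, which always holds for independent noises. Then some point of $\Cfb$ has $R_i>C_i$ for all $i \in \mathcal{G}$ and $R_i=C_i$ for all $i \notin \mathcal{G}$.
\end{itemize}
In particular, $\Cfb=\mathcal{C}_0$ if and only if $\mathcal{G}$ is empty.
\end{thm}

Rescaling an input, together with its gains and power, affects none of these statements. We may therefore assume that $a_{jj} \in \{0, 1\}$ for every $j$. We first show how to pass a sign along an edge.

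\begin{lem} \label{flag}
Let $j \to k$ be an edge, and let $\sigma \in \{\pm 1\}$ be a function of the earlier outputs of receiver $j$. For every integer $K \geq 1$ there is a transmission by sender $j$ alone, of expected energy at most $2$, from which receiver $k$ obtains $\sigma \xi$. Here $\xi \in \{\pm 1\}$ is independent of everything earlier, and $|\E \xi|$ has a positive lower bound that does not depend on $K$. If $a_{kj} \neq \rho_{jk} a_{jj}$, the transmission gives user $j$ a surplus of at least $-1/(2K)$.
\end{lem}

\begin{proof}
If $a_{jj}=0$ or $a_{kj}=\rho_{jk} a_{jj}$, send $\sigma$ in one use and let receiver $k$ take the sign of its output. When $a_{jj}=0$ the surplus is $0$.

Otherwise, run the scheme of Lemma~\ref{sk} for $2K$ steps, with $h=1/K$ and a fresh $S_0$. In the last $K$ steps, multiply the transmitted symbol by $\sigma$ and use $\sigma y_{j,t}$ in the update. Receiver $j$ knows $\sigma$, so (\ref{mse}) gives it information at least $K \log(1+1/K) \geq 1-1/(2K)$ about $S_0$. The energy is $2$.

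Receiver $k$ forms
$$
W=K^{-1/2} \sum_{t<K} y_{k,t}, \qquad W'=K^{-1/2} \sum_{K \leq t<2K} y_{k,t},
$$
and outputs $\sgn(W W')$. Multiplying the last $K$ noise vectors by $\sigma$ does not change their law given the past. Hence $(W, \sigma W')$ is independent of the past and is distributed as in the unmodified scheme. It is a centered Gaussian pair, and both standard deviations are at most $1+|a_{kj}|$ by the triangle inequality. By (\ref{overhear}), its covariance is
$$
a_{kj}(a_{kj}-\rho_{jk}) K^{-2} \sum_{s<K \leq t<2K} \alpha^{t-s},
$$
where $\alpha^{t-s} \geq \alpha^{2K} \geq 1/e$. The mean of $\xi=\sgn(W \cdot \sigma W')$ is $2/\pi$ times the arcsine of the correlation coefficient. Therefore
\begin{equation} \label{bias}
|\E \xi| \geq \frac{2 |a_{kj}(a_{kj}-\rho_{jk})|}{\pi e (1+|a_{kj}|)^2}>0. \qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theorem-criterion}]
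{\bf The converse part.} The idea is the one used for reversely degraded relay channels~\cite{ce79}. Fix $i \notin \mathcal{G}$, and let $\mathcal{A}$ be the set of users $j \neq i$ with a directed path to $i$. Receivers in $\mathcal{A} \cup \{i\}$ hear only senders in that set. For $j \in \mathcal{A}$ we have $a_{ji}=\rho_{ij} a_{ii}$, so
\begin{equation} \label{degraded}
Y_j(t)-\rho_{ij} Y_i(t)=\sum_{l \in \mathcal{A}} (a_{jl}-\rho_{ij} a_{il}) \int_0^t X_l ds+B'_j(t).
\end{equation}
The process $B'=(B_j-\rho_{ij} B_i)_{j \in \mathcal{A}}$ is independent of $B_i$.

If $\Sigma$ is nonsingular, apply a fixed invertible linear map to the processes (\ref{degraded}) to make their noise standard. Together with $Y_i$, they are equivalent to $(Y_i, Y_{\mathcal{A}})$. Their drifts are adapted to $(M_{\mathcal{A}}, Y_i, Y_{\mathcal{A}})$, and so is the drift of $Y_i$ apart from the term $a_{ii} X_i$. Independence of the messages and Lemma~\ref{duncan} give
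$$
I(M_i; Y_i) \leq I(M_i; Y_i, Y_{\mathcal{A}}|M_{\mathcal{A}}) \leq a_{ii}^2 \|X_i\|^2/2 \leq C_i T.
$$
If $\Sigma$ is singular, the feedback delay lets us solve (\ref{degraded}) recursively, so $X_{\mathcal{A}}$ is adapted to $(M_{\mathcal{A}}, B', Y_i)$. Apply Lemma~\ref{duncan} to $Y_i$ with $M'=(M_{\mathcal{A}}, B')$. This gives $I(M_i; Y_i) \leq I(M_i; Y_i|M') \leq C_i T$. In both cases, Fano's inequality yields (a).

{\bf The achievability part.} Fix $i \in \mathcal{G}$, a user $j$ as in (\ref{gainers}), and a shortest path from $j$ to $i$.

Suppose that $a_{ii}=1$. User $i$ runs the scheme of Lemma~\ref{sk} for $K$ steps with $h=1/K$, spending energy $1$. Receiver $j$ forms $W=K^{-1/2} \sum_{t<K} y_{j,t}$ and $\sigma=\sgn W$. By (\ref{overhear}) and joint Gaussianity,
\begin{equation} \label{first-sign}
|\E[S_K \sigma]|=\sqrt{\frac{2}{\pi}} \, \frac{|\E[S_K W]|}{\sqrt{\E W^2}} \geq \sqrt{\frac{2}{\pi e}} \, \frac{|a_{ji}-\rho_{ij}|}{1+|a_{ji}|}.
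\end{equation}
Pass $\sigma$ along the path by Lemma~\ref{flag}. Receiver $i$ obtains $\hat{\sigma}=\sigma \prod_l \xi_l$, with the $\xi_l$ independent of each other and of $(S_K, \sigma)$. Thus $r=\E[S_K \hat{\sigma}]$ satisfies $|r| \geq r_i$ for some $r_i>0$ that does not depend on $K$. Receiver $i$ can now estimate $S_0$ with error $\alpha^K (S_K-r \hat{\sigma})$, whose mean square is $\alpha^{2K}(1-r^2)$. By (\ref{mse}),
\begin{equation} \label{target}
D_i \geq \frac{K}{2} \log \left(1+\frac{1}{K}\right)+\frac{r^2}{2}-\frac{1}{2} \geq \frac{r_i^2}{2}-\frac{1}{4K}.
\end{equation}
If $a_{ii}=0$, then $a_{ji} \neq 0$. User $i$ sends $S_0$ once, and the sign of the output of receiver $j$ is passed along the path. The same argument, with $S_0$ in place of $S_K$, gives $D_i \geq r_i^2/2$ for some $r_i>0$.

All energies are at most $2$, so Lemma~\ref{coding} with $K$ large proves (b). Under the assumption of (c), every other user has surplus at least $-1/(2K)$ in this scheme. Run one independent scheme for each $i \in \mathcal{G}$, and apply Lemma~\ref{coding} with $\tau=2m/\min_i P_i$. Letting $K \to \infty$ shows that $\Cfb$ contains the point with $R_i=C_i+r_i^2/(2 \tau)$ on $\mathcal{G}$ and $R_i=C_i$ elsewhere.
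\end{proof}

\begin{rem}
Detecting a sign by correlating two parts of an unknown waveform is the transmitted-reference technique~\cite{ru64}. In Lemma~\ref{flag} the reference costs nothing in the limit, since both parts deliver new information to receiver $j$ at the full rate per unit energy.
\end{rem}

\section{How Much Feedback Helps} \label{weak}

From now on the noises are independent and $a_{ii}=1$. Nonzero direct gains can always be normalized in this way. The increase in sum capacity due to feedback is
$$
\Delta=\sup_{R \in \Cfb} \sum_i R_i-\sum_i P_i/2.
$$

\begin{thm} \label{Theorem-cubic}
Let the noises be independent, $a_{ii}=1$ and $a_{ij}=\eps g_{ij}$ for $i \neq j$, with $m \geq 2$, the $g_{ij}$ and the powers fixed. Put
$$
\kappa=\max_{i \neq j} |g_{ij} g_{ji} (g_{ij}+g_{ji})| \sqrt{P_i P_j}.
$$
As $\eps \downarrow 0$,
$$
\tfrac{1}{4} \kappa \eps^3-O(\eps^4) \leq \Delta \leq O(\eps^3).
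$$
If $m=2$, then moreover $\Delta \leq \kappa \eps^3+O(\eps^4)$.
\end{thm}

For the symmetric two-user channel we obtain a statement at every interference strength.

\begin{thm} \label{Theorem-symmetric}
There is a universal constant $c_0>0$ such that, for two users with independent noises, $a_{11}=a_{22}=1$, $a_{12}=a_{21}=b \in \mathbb{R}$ and $P_1=P_2=P$,
$$
c_0 \frac{|b|^3 P}{1+|b|} \leq \Delta \leq \frac{|b|^3 (2+|b|) P}{1+2|b|+2b^2} \leq 2 \frac{|b|^3 P}{1+|b|}.
$$
\end{thm}

The converses need one lemma. Consider a code, or the pulse realization of a slot scheme with $M_i=\Theta_i$. Write $Y=(Y_1, \ldots, Y_m)$, $M_{-i}=(M_j)_{j \neq i}$, $A=(a_{ij})$ and $D_i=I(M_i; Y_i)-\|X_i\|^2/2$. Let $J_i=\sum_{j \neq i} a_{ij} X_j$ be the interference at receiver $i$, and define
\begin{gather*}
\bar{X}_i(t)=\E[X_i(t)|Y_0^t], \qquad \tilde{X}_i=X_i-\bar{X}_i, \qquad \hat{X}_i(t)=\E[X_i(t)|M_{-i}, Y_0^t], \\
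\hat{J}_i(t)=\E[J_i(t)|M_i, Y_{i,0}^t], \qquad \delta_i(t)=\E[X_i(t)+J_i(t)|Y_{i,0}^t].
\end{gather*}
Note that $\|\bar{X}_i\| \leq \|\hat{X}_i\|$.

\begin{lem} \label{balance}
With $c_i=\sum_k a_{ki}^2$,
\begin{gather}
2 D_i \leq (c_i-1) \|X_i\|^2-c_i \|\hat{X}_i\|^2, \label{cut} \\
2 D_i=2 \langle X_i, J_i \rangle+\|\hat{J}_i\|^2-\|\delta_i\|^2, \qquad \|\hat{J}_i\| \leq \sum_{j \neq i} |a_{ij}| \, \|\hat{X}_j\|, \label{own} \\
\sum_{i \neq j} (A^{\top} A)_{ij} \langle \tilde{X}_i, \tilde{X}_j \rangle \leq 0. \label{db}
\end{gather}
\end{lem}

\begin{proof}
Given $M_{-i}$ and the past of $Y$, all inputs except $X_i$ are known. By Lemma~\ref{duncan},
$$
2 I(M_i; Y_i) \leq 2 I(M_i; Y|M_{-i})=c_i \|X_i-\hat{X}_i\|^2=c_i (\|X_i\|^2-\|\hat{X}_i\|^2),
$$
which is (\ref{cut}). The same lemma gives $2 I(M_i; Y_i)=\|X_i+\hat{J}_i\|^2-\|\delta_i\|^2$, and $\langle X_i, \hat{J}_i \rangle=\langle X_i, J_i \rangle$. Also, $\hat{J}_i$ is a conditional expectation of $\sum_{j \neq i} a_{ij} \hat{X}_j$. This proves (\ref{own}). Finally, since the messages are independent,
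$$
\|A \tilde{X}\|^2=2 I(M_1, \ldots, M_m; Y) \leq 2 \sum_i I(M_i; Y|M_{-i}) \leq \sum_i c_i \|\tilde{X}_i\|^2.
$$
Expanding the left side gives (\ref{db}).
\end{proof}

For two users, let $\ib$ denote the user other than $i$, and put $b_i=a_{i \ib}$ and $F=\langle X_1, X_2 \rangle$. Since $F=\langle \tilde{X}_1, \tilde{X}_2 \rangle+\langle \bar{X}_1, \bar{X}_2 \rangle$, inequality (\ref{db}) implies
\begin{equation} \label{db-two}
(b_1+b_2) F \leq |b_1+b_2| \, \|\hat{X}_1\| \, \|\hat{X}_2\|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Theorem-cubic}]
{\bf The converse part.} By Fano's inequality, $T R_i \leq P_i T/2+D_i+o(T)$. It suffices to bound $\sum_i D_i$, which we may assume is nonnegative. Put $E=\sum_i \|X_i\|^2=O(T)$. Summing (\ref{cut}) and then using (\ref{own}), we get
\begin{equation} \label{small}
\|\hat{X}_i\|^2=O(\eps^2) E, \qquad \|\hat{J}_i\|^2=O(\eps^4) E,
\end{equation}
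with constants that depend only on the $g_{ij}$. Summing (\ref{own}) now gives
$$
2 \sum_i D_i \leq \sum_{i \neq j} (a_{ij}+a_{ji}) \left(\langle \bar{X}_i, \bar{X}_j \rangle+\langle \tilde{X}_i, \tilde{X}_j \rangle\right)+O(\eps^4) E.
$$
The terms in $\bar{X}$ contribute $O(\eps^3) E$. For $i \neq j$, the process $\tilde{X}_i$ is adapted to $(M_{-j}, Y)$, so $\langle \tilde{X}_i, \tilde{X}_j \rangle=\langle \tilde{X}_i, \hat{X}_j \rangle=O(\eps) E$. Moreover, $a_{ij}+a_{ji}=(A^{\top} A)_{ij}+O(\eps^2)$. By (\ref{db}), the terms in $\tilde{X}$ contribute at most $O(\eps^3) E$. Hence $\Delta=O(\eps^3)$.

Now let $m=2$. If $g_{12} g_{21}=0$, then $\Delta=0$ by Theorem~\ref{Theorem-criterion}, so assume otherwise. By (\ref{own}) and (\ref{small}),
\begin{equation} \label{each}
D_i \leq b_i F+O(\eps^4) T.
\end{equation}
This settles the case $g_{12}+g_{21}=0$. In the remaining case, (\ref{db-two}) bounds $(b_1+b_2) F$ above by $O(\eps^3) T$, while (\ref{each}) and $D_1+D_2 \geq 0$ bound it below by $-O(\eps^4) T$. Thus $|F|=O(\eps^2) T$. Each $D_i$ is then at most $O(\eps^3) T$, and their sum is nonnegative, so $|D_i|=O(\eps^3) T$. Now (\ref{cut}) improves to
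$$
\|\hat{X}_i\|^2 \leq b_{\ib}^2 P_i T (1+O(\eps)).
$$
Substituting into (\ref{db-two}) and (\ref{each}) gives $D_1+D_2 \leq (\kappa \eps^3+O(\eps^4)) T$.

{\bf The achievability part.} Assume that $\kappa>0$ and that users $1$ and $2$ attain it. We construct a slot scheme in which the other users are silent. Lemma~\ref{coding} will still give each of them the rate $P_i/2$.

\emph{Parameters:} Put $b_i=a_{i \ib}$ for $i=1, 2$, and
\begin{gather*}
\sigma=\sgn(b_1 b_2 (b_1+b_2)), \qquad h=\eps^4, \qquad N=\lceil \eps^{-8} \rceil, \qquad Q_i=(1-\eps) P_i, \\
h_i=h Q_i, \qquad \alpha_i=(1+h_i)^{-1/2}, \qquad \beta_i=\alpha_i \sqrt{h_i}.
\end{gather*}
The dimension $n$ will be taken large after $\eps$ is fixed. Constants in $O(\cdot)$ depend only on the $g_{ij}$ and the powers.

Sender $i$ keeps a vector $S_i(t) \in \mathbb{R}^n$, with $S_i(0)=\Theta_i \sim N(0, I_n)$. Receiver $\ib$ keeps a record $U_i(t) \in \mathbb{R}^n$ of what it has overheard from sender $i$, and sender $\ib$ knows this record through feedback. The initial record $U_i(0) \sim N(0, I_n)$ is the output of $n$ idle uses. Write
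$$
e_i(t)=U_i(t)/|U_i(t)|, \qquad G_i(t)=S_i(t) \cdot e_i(t).
$$

\emph{Encoding:} Each round $t=0, \ldots, N-1$ has two parts. First, for $i=1, 2$ in turn, sender $i$ alone transmits $\sqrt{h_i/2}\, S_i$ in $n$ uses. Receivers $i$ and $\ib$ obtain, respectively,
$$
y'_i=\sqrt{h_i/2}\, S_i+z'_i, \qquad w_i=b_{\ib} \sqrt{h_i/2}\, S_i+v_i.
$$
Second, in the same $n^2$ uses, senders $1$ and $2$ transmit the matrices
\begin{equation} \label{outer}
\sqrt{h_1/2}\; S_1 e_2^{\top} \qquad \mbox{and} \qquad \sigma \sqrt{h_2/2}\; e_1 S_2^{\top}.
\end{equation}
From the received matrices $\mathbf{Y}_1$ and $\mathbf{Y}_2$, receiver $1$ forms $y''_1=\mathbf{Y}_1 e_2$ and receiver $2$ forms $y''_2=\sigma \mathbf{Y}_2^{\top} e_1$. Thus
$$
y''_i=\sqrt{h_i/2}\, S_i+\sigma b_i \sqrt{h_{\ib}/2}\, G_{\ib} e_i+z''_i.
$$
The round ends with the updates
$$
S_i(t+1)=S_i(t)/\alpha_i-\beta_i (y'_i+y''_i)/\sqrt{2}, \qquad U_i(t+1)=\alpha_i U_i(t)+\beta_i w_i.
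$$
Put $z_i=(z'_i+z''_i)/\sqrt{2}$. The $e_i$ are unit vectors determined by the past. Hence all the $z_i(t)$ and $v_i(t)$ are independent $N(0, I_n)$ vectors, independent of the initial states. The updates become
\begin{align}
S_i(t+1) &= \alpha_i S_i-\beta_i z_i-k_i G_{\ib} e_i, & k_i &= \sigma \alpha_i b_i \sqrt{h_1 h_2}/2, \label{S-rec} \\
U_i(t+1) &= \alpha_i U_i+\beta_i v_i+l_i S_i, & l_i &= \alpha_i b_{\ib} h_i/\sqrt{2}. \label{U-rec}
\end{align}
Both $|k_i|/(1-\alpha_i)$ and $|l_i|/(1-\alpha_i)$ are $O(\eps)$.

\emph{Analysis of the correlation:} Let $\|\cdot\|_2$ be the $L^2$ norm of a random vector. Define $S_i^0, U_i^0, e_i^0, G_i^0$ by the same recursions, initial states and noises, but with $k_i=0$. The $n$ coordinate pairs of $(S_i^0(t), U_i^0(t))$ are i.i.d. centered Gaussian. In each pair the first entry has variance $1$, and by (\ref{U-rec}) the second has standard deviation $1+O(\eps)$. Their covariance satisfies $p_i(0)=0$ and $p_i(t+1)=\alpha_i^2 p_i(t)+\alpha_i l_i$, so
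$$
p_i(t)=b_{\ib} (1-\alpha_i^{2t})/\sqrt{2}.
$$
By the law of large numbers and the uniform integrability of $|S_i^0|^2/n$, the variable $G_i^0(t)/\sqrt{n}$ converges in $L^2$, as $n \to \infty$, to a constant $p_i(t)+O(\eps^2)$.

Let $\mu=\max_{i, \, t \leq N} \|G_i(t)\|_2/\sqrt{n}$, which is finite because $|G_i| \leq |S_i|$. Summing geometric series in (\ref{S-rec}) and (\ref{U-rec}) gives
\begin{equation} \label{perturb}
\|S_i-S_i^0\|_2 \leq O(\eps) \mu \sqrt{n}, \qquad \|U_i-U_i^0\|_2 \leq O(\eps^2) \mu \sqrt{n}.
\end{equation}
We have $|e_i-e_i^0| \leq \min\{2, \, 2|U_i-U_i^0|/|U_i^0|\}$, and therefore
$$
|G_i-G_i^0| \leq |S_i-S_i^0|+4 |U_i-U_i^0|+2 |S_i^0| \mathbf{1}\{|S_i^0|>2|U_i^0|\}.
$$
For small $\eps$, the last term has $L^2$ norm $o(\sqrt{n})$ as $n \to \infty$. So $\mu \leq O(\eps)+O(\eps) \mu+o(1)$, and $\mu=O(\eps)$ for large $n$. Since $N$ does not depend on $n$, we can fix $n$ so large that
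$$
\|G_i(t)/\sqrt{n}-p_i(t)\|_2=O(\eps^2) \quad \mbox{for all } t \leq N.
$$
Using $N^{-1} \sum_t \alpha_i^{2t}=O(1/(Nh))=O(\eps^4)$, we conclude that
\begin{equation} \label{corr}
\frac{1}{nN} \sum_{t<N} \E[G_1(t) G_2(t)]=\frac{b_1 b_2}{2}+O(\eps^3).
\end{equation}
By (\ref{perturb}), we also have $\E|S_i(N)|^2=n(1+O(\eps^2))$.

\emph{Analysis of the energy and the rate:} From (\ref{S-rec}),
$$
\E|S_i(t+1)|^2=\alpha_i^2 \E|S_i(t)|^2+\beta_i^2 n-2 \alpha_i k_i \E[G_1 G_2]+k_i^2 \E G_{\ib}^2.
$$
The energy of sender $i$ is $E_i=h_i \sum_{t<N} \E|S_i(t)|^2$. Sum the last display over $t<N$, and use $1-\alpha_i^2=\beta_i^2=\alpha_i^2 h_i$ together with (\ref{corr}). With $\tau=nNh$, this gives
$$
E_i/\tau=Q_i-\tfrac{1}{2} \sigma b_i b_1 b_2 \sqrt{Q_1 Q_2}+O(\eps^4).
$$
In particular, $E_i \leq P_i \tau$ for small $\eps$. Receiver $i$ knows $\Theta_i-\alpha_i^N S_i(N)$, so (\ref{mse}) gives
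$$
\frac{I(\Theta_i; \mathbf{y}_i)}{\tau} \geq \frac{\log(1+h_i)}{2h}-\frac{\log(\E|S_i(N)|^2/n)}{2Nh} \geq \frac{Q_i}{2}-O(\eps^4).
$$
Hence $D_i/\tau \geq \frac{1}{4} \sigma b_i b_1 b_2 \sqrt{P_1 P_2}-O(\eps^4)$. Adding over $i=1, 2$ and applying Lemma~\ref{coding} completes the proof.
\end{proof}

\begin{rem}
In (\ref{outer}), user $2$ treats $e_1$ as a known spreading sequence, which costs it nothing. For receiver $1$ the same vector $e_1$ is a relayed observation of $S_1$, spread by $S_2$, and it is despread with the imperfect copy $e_2$. Each of the two records has correlation of order $\eps$ with its target, and the cross link supplies the third factor of $\eps$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{Theorem-symmetric}]
{\bf The converse part.} Put $D=D_1+D_2$ and $Z=\|\hat{X}_1\|^2+\|\hat{X}_2\|^2$. Inequality (\ref{cut}) gives $2D \leq 2 b^2 P T-(1+b^2) Z$. Relations (\ref{own}) and (\ref{db-two}) give $2D \leq (2|b|+b^2) Z$. Eliminating $Z$ and using Fano's inequality yields the upper bound.

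{\bf The achievability part.} The rates supplied by Lemma~\ref{coding} scale linearly with $P$, as one sees by rescaling $\tau$. The proof of Theorem~\ref{Theorem-cubic} therefore gives a universal $\eps_0>0$ such that $\Delta \geq |b|^3 P/4$ for $|b| \leq \eps_0$. For $\eps_0 \leq |b| \leq 2$, the bounds (\ref{bias})--(\ref{target}) keep $\Delta/P$ above a positive constant.

For $|b| \geq 2$, use four disjoint time intervals. Each sender spends half its energy sending its message to the other receiver. The other sender decodes it from the feedback and forwards it with the remaining half of its own energy. Both users obtain the rate $b^2 P/4$, so $\Delta \geq (b^2/2-1) P \geq b^2 P/4$.
\end{proof}

\section{Linear Schemes} \label{linear}

Call a slot scheme {\em linear} if each $\Theta_i$ is a centered Gaussian vector and each symbol of sender $i$ is a linear function of $\Theta_i$ and the earlier outputs of receiver $i$. The length, the dimensions and the time-varying coefficients are arbitrary.

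\begin{thm} \label{Theorem-linear}
In the setting of Theorem~\ref{Theorem-cubic}, let $m=2$ and $g_{12} g_{21}>0$. There are $c, \eps_0>0$, depending only on $g_{12}$ and $g_{21}$, such that for $\eps \leq \eps_0$ every linear slot scheme satisfies
$$
I(\Theta_1; \mathbf{y}_1)+I(\Theta_2; \mathbf{y}_2) \leq \left(\tfrac{1}{2}+c \eps^4\right)(E_1+E_2).
$$
Thus the sum rates that such schemes give in Lemma~\ref{coding} exceed $(P_1+P_2)/2$ by at most $O(\eps^4)$.
\end{thm}

\begin{proof}
Changing the signs of the input and output of user $2$ if necessary, assume that $b_1, b_2>0$. We may also assume that $D_1+D_2 \geq 0$. Passing to the pulse realization can only increase the informations, so Lemma~\ref{balance} and (\ref{small}) apply with $E=E_1+E_2$.

Collect the inputs and noises in vectors $\mathbf{x}_i$ and $\mathbf{z}_i$, and put
$$
\mathbf{n}_i=\mathbf{y}_i-\mathbf{x}_i=b_i \mathbf{x}_{\ib}+\mathbf{z}_i, \qquad K_i=\Cov(\mathbf{y}_i), \qquad \Gamma_i=\Cov(\mathbf{n}_i|\Theta_i).
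$$
Let $\Phi(K)=\tr(K-I)-\log \det K$. This is twice the relative entropy of $N(0,K)$ with respect to $N(0,I)$. Lemma~\ref{duncan} and data processing give
$$
\Phi(K_i) \leq \|\delta_i\|^2, \qquad \Phi(\Gamma_i) \leq \|\hat{J}_i\|^2=O(\eps^4) E.
$$
With $\Lambda=\Phi(K_1)+\Phi(K_2)$, relation (\ref{own}) yields
\begin{equation} \label{lin-start}
2(D_1+D_2) \leq 2(b_1+b_2) F-\Lambda+O(\eps^4) E.
\end{equation}
It suffices to prove
\begin{equation} \label{lin-goal}
F \leq O(\Lambda+\eps \sqrt{\Lambda E}+\eps^3 E).
\end{equation}
Indeed, for small $\eps$ the right side of (\ref{lin-start}) is then at most $-\Lambda/2+O(\eps^2) \sqrt{\Lambda E}+O(\eps^4) E$, which is at most $O(\eps^4) E$.

\emph{Directions of large variance:} The function $s-1-\log s$ is at least $(s-1)^2/4$ on $(0,2]$ and at least $s/7$ on $[2, \infty)$. Let $\Pi$ be the orthogonal projection onto the span of all eigenvectors of $K_1$ and $K_2$ with eigenvalue above $2$, and let $\Pi^{\perp}=I-\Pi$. The number and the sum of these eigenvalues are $O(\Lambda)$. Hence $\tr \Pi$ and $\tr(\Pi K_i)$ are $O(\Lambda)$, and $\Pi^{\perp} K_i \Pi^{\perp} \preceq 2I$.

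Solving the two channel equations for the inputs shows that $\Cov(\mathbf{x}_i) \preceq O(1)(I+K_1+K_2)$. So every centered vector $w$ with $\Cov(w) \preceq \Cov(\mathbf{x}_i)$ satisfies $\Cov(\Pi^{\perp} w) \preceq O(1) I$ and
\begin{equation} \label{good-bad}
\E|\Pi w|^2=O(\Lambda), \qquad \|\Cov(\Pi^{\perp} w)\|_{\mathrm{HS}}=O(\sqrt{E}).
\end{equation}
The second bound holds because the squared Hilbert--Schmidt norm of a covariance matrix is at most its operator norm times its trace.

\emph{The correlation of the inputs:} By linearity and strict causality, $\mathbf{x}_i=H_i \Theta_i+L_i \mathbf{n}_i$ for some matrices $H_i$ and $L_i$. Split each signal into its part linear in $(\Theta_1, \mathbf{z}_1)$ and its part linear in $(\Theta_2, \mathbf{z}_2)$. These parts are independent. Let $w_i$ be the part of $\mathbf{x}_i$ that comes from $(\Theta_i, \mathbf{z}_i)$. The other part of $\mathbf{n}_i$ is $b_i w_{\ib}$, so the other part of $\mathbf{x}_i$ is $b_i L_i w_{\ib}$. It follows that $b_i^2 \Cov(w_{\ib}) \preceq \Gamma_i$ and, by (\ref{good-bad}),
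\begin{equation} \label{F-split}
F=O(\Lambda)+\sum_{i=1}^2 b_i \E[\Pi^{\perp} w_{\ib} \cdot L_i w_{\ib}].
\end{equation}

Fix $i$, and write $w=w_{\ib}$ and $u=\Pi^{\perp} w$. Since
$$
(I+L_i) \Gamma_i (I+L_i)^{\top}=\Cov(\mathbf{y}_i|\Theta_i) \preceq K_i,
$$
we have $2 u \cdot (I+L_i) w \leq u \cdot K_i u+w \cdot \Gamma_i^{-1} w$. Therefore
$$
2 \E[u \cdot L_i w] \leq \E[u \cdot (K_i-I) u]+\E[w \cdot (\Gamma_i^{-1}-I) w]+\E|\Pi w|^2.
$$
The last term is $O(\Lambda)$. The first involves only eigenvalues of $K_i$ that are at most $2$, so it is $O(\sqrt{\Lambda E})$ by (\ref{good-bad}) and the Cauchy--Schwarz inequality. For the middle term, split the spectrum of $\Gamma_i$ into three parts.
\begin{itemize}
\item There are $O(\eps^4) E$ eigenvalues below $1/2$. Each contributes at most $b_i^{-2}$, because $b_i^2 \Cov(w) \preceq \Gamma_i$. Their total is $O(\eps^2) E$.
\item On the eigenvalues in $[1/2, 1]$, the matrix $\Gamma_i^{-1}-I$ is positive semidefinite, with operator norm at most $1$ and Hilbert--Schmidt norm $O(\eps^2 \sqrt{E})$. Writing $w=u+\Pi w$ and using (\ref{good-bad}), we find a contribution of $O(\eps^2 E+\Lambda)$.
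\item Eigenvalues above $1$ make a nonpositive contribution.
\end{itemize}
Thus $\E[u \cdot L_i w] \leq O(\sqrt{\Lambda E}+\eps^2 E+\Lambda)$. Since $b_i>0$, substitution into (\ref{F-split}) proves (\ref{lin-goal}).
\end{proof}

\section{Conclusions and Future Work}

We have determined which infinite-bandwidth white Gaussian ICs benefit from noiseless feedback of each receiver's output to its own sender, and which users benefit. With independent noises and generic weak interference, the increase in sum capacity is cubic in the cross gains. For two users whose cross gains have the same sign, linear schemes with Gaussian inputs miss this order.

We have not determined the region $\Cfb$ when $\mathcal{G}$ is nonempty, nor the exact cubic coefficient. The factor of four in the two-user case has a visible source in our code: only half of the energy builds the other receiver's record, and only the other half combines coherently. Whether this split is unavoidable is open. Two further questions are the order of the gain when the shortest cycle has length three or more, and the form of the criterion when the feedback is noisy.

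\end{document}
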